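\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{Minimizing the maximum generalized eigenvalue:\\
an accelerated rate with polylogarithmic dependence on conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishioka, Toyoda, Tanaka and Kanno proved that a smoothing method minimizes the
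maximum generalized eigenvalue of two affine $n\times n$ matrix functions over a
compact convex set $S\subset\R^m_{>0}$ at the rate $O(k^{-1/2})$. Their constant
can grow polynomially with the condition number $\kappa$ of the problem. Under
the same assumption, we give a first-order method with the rate
$O\bigl(\sqrt{\min\{m,n\}}\,k^{-1}\log^{13/2}(n\kappa k)\bigr)$. The remaining
constant is determined at an optimal solution, and involves no Lipschitz
constant, diameter or width. For semidefinite coefficient matrices, it is an
absolute multiple of the modulus of the optimal value. In particular, the
fundamental eigenfrequency of a truss can be maximized to relative accuracy
$\epsilon$ in $\tilde O(\sqrt{\min\{m,n\}}/\epsilon)$ iterations, whatever the
stiffness and mass matrices are. The lower bound on the cross-sectional areas
enters only through its logarithm.
\end{abstract}

\section{Introduction}

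This paper concerns the cost of solving
\begin{equation}\label{p}
\underset{x\in S}{\mathrm{Minimize}}\ \ f(x):=\lambda_1(A(x),B(x))
\end{equation}
by first-order methods. Here $S\subset\R^m_{>0}$ is compact and convex, $A$ and
$B$ are affine maps into the symmetric $n\times n$ matrices, $B$ is positive
definite on $S$, and $\lambda_1$ is the largest generalized eigenvalue. In
general $f$ is neither smooth nor convex.

Nishioka, Toyoda, Tanaka and Kanno \cite{NTTK} showed that $f$ is pseudoconvex.
Their main convergence theorem \cite[Section 4.2]{NTTK} bounds the error of a
smoothing projected gradient method after $k$ iterations by $O(k^{-1/2})$. Its
constant contains the factor $L\,\mathrm{diam}(S)^2/\lambda_n(B(x^*))$, where $L$
bounds the smoothed gradients on $S$ and $x^*$ is optimal. We improve both the
exponent and the dependence on the data.

\subsection{Motivating example}

Consider a truss with cross-sectional areas $x$, stiffness matrix $K(x)$ and mass
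matrix $M(x)+M_0$. Maximizing its fundamental eigenfrequency is problem \eqref{p}
with $A=-K$ and $B=M+M_0$ \cite{AK}. Most bars are absent from a good design, so
a very small lower bound $x_{\min}$ is imposed on the areas to keep the matrices
nonsingular. In the experiments of \cite{NTTK}, the feasible areas range over
seven orders of magnitude. The problem is thus ill-conditioned by construction,
and one would like a guarantee that hardly deteriorates as $x_{\min}\to0$.

\subsection{Related work}

Problem \eqref{p} can be solved by interior-point methods \cite{BE,NN}, or by
bisection over semidefinite programs \cite{AK}. These approaches solve Newton
systems in the $m$ variables. Cutting-plane methods use only first-order
information, but their iteration bounds are at least linear in $m$.

An accelerated smoothing method is proposed in \cite{NTTK} as a heuristic, and is
analyzed for convex objectives in \cite{NK}. A rate $\tilde O(1/k)$ for \eqref{p}
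can be assembled from known tools: bisect on $\lambda$ and minimize the convex
function $\lambda_1(A(x)-\lambda B(x))$ by smoothing \cite{Nes07} or, when $S$ is
a box, by the method of Jambulapati and Tian \cite{JT}. The resulting constant is
a width of the pencil over all of $S$, divided by a lower bound on $B$. It again
depends polynomially on the conditioning. The bound $\tilde O(\epsilon^{-2/3})$
for matrix games \cite{KOS} likewise measures the error against the width.

Bounds without a width are known for several convex problems with nonnegative
data. Nesterov \cite{Nes08} solved certain linear programs to relative accuracy
$\epsilon$ in a number of gradient steps proportional, up to logarithms, to
$1/\epsilon$ times the square root of the dimension. For packing and covering
linear programs, Diakonikolas and Kornowski \cite{DK} recently obtained
$\tilde O(1/\epsilon)$. Packing semidefinite programs, which correspond to a
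constant $B$, have solvers with polylogarithmic dependence on the dimensions
\cite{ALO}. Such a bound was announced for mixed packing and covering
semidefinite programs in \cite{JLLPT}. The authors later reported an error, and
indicated that their analysis should still give a bound linear in the number of
variables. In these programs each variable matrix is compared with a fixed
matrix, which sets the scale of the error. In \eqref{p} both matrices vary, so the
scale depends on the unknown solution. Moreover, $S$ is an arbitrary convex set.

Our method borrows several ideas. Iterates that only increase, controlled by an
exponential potential, are standard in positive linear programming \cite{You}.
Normalization by the current denominators is used in generalized fractional
programming \cite{CFS}. The regularizer of our inner method comes from Sherman's
area convexity \cite{She}, with an entropic version in \cite{BSW} and a matrix
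version in \cite{JT}. Linear convergence for regularized games of this kind was
shown in the vector case in \cite{JJST}, and our extrapolation step follows
\cite{CP}. The trade-off that limits the number of our outer stages is in the
spirit of width reduction \cite{CKMST}.

\subsection{Contribution}

Let $f^*$ be the optimal value and $\nu=\min\{n,m+1\}$. Under the assumption of
\cite{NTTK}, Theorem~\ref{t_rate} gives feasible points $x^k$ with
\[
f(x^k)-f^*=O\left(\omega\,\frac{\sqrt{\nu}\,\log^{13/2}(n\kappa k)}{k}\right).
\]
Here $\kappa$ bounds the ratio between two feasible points and between two values
of $B$, and $\omega$ is evaluated at an optimal solution only. For trusses,
$\omega=2|f^*|$ and $\kappa$ depends on $S$ alone. The bound is then a relative
error bound, uniform over all stiffness and mass matrices. We know of no earlier
first-order method for \eqref{p} whose iteration bound is both polylogarithmic in
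$\kappa$ and sublinear in the dimensions, even at constant accuracy.

The proof has two parts. First, we rescale the pencil at the current point and
minimize a convex model over a trust region. We show that $\tilde O(\sqrt\nu)$
such stages suffice. Second, we minimize each model to high precision in
$\tilde O(1/\epsilon)$ iterations of a single-loop primal-dual method.

The matrix computations in one iteration are of the same kind as in \cite{NTTK}.
The Euclidean projection is replaced by an entropic projection, which involves no
matrices (Remark~\ref{r_cost}). As in \cite{NTTK}, eigendecompositions and
projections are taken to be exact. We do not analyze the heuristic acceleration
of \cite{NTTK}, and for well-conditioned instances the width-dependent bounds
above can be smaller than ours.

\subsection{Paper organization and notation}

Section~2 fixes the setting and reduces \eqref{p} to a sequence of matrix
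inequalities. Section~3 introduces the local model and proves its properties.
Section~4 presents the method and its convergence rate, and Section~5 concludes.

We write $\Sy^n$ for the real symmetric matrices of order $n$, $\preceq$ for the
semidefinite order, and $\ang{X,Y}=\tr(XY)$. The spectral and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_F$. Inequalities between vectors are componentwise, and
$a_+=\max\{a,0\}$. Vectors in $\R^{m+1}$ are indexed by $e=0,\dots,m$, and
$\hat x=(1,x)$ for $x\in\R^m$. For matrices $X_0,\dots,X_m$ we put
\[
X[v]=\sum_{e=0}^m v_eX_e,\qquad X(x)=X[\hat x].
\]
The notation $\tilde O$ hides polylogarithmic factors. From Section~2 on, all
constants in $O(\cdot)$ are absolute.

\section{Preliminaries}

\subsection{Definitions}

\begin{definition}[Generalized eigenvalues]
For $X,Y\in\Sy^n$ with $Y\succ0$, the numbers
$\lambda_1(X,Y)\ge\dots\ge\lambda_n(X,Y)$ are the eigenvalues of
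$Y^{-1/2}XY^{-1/2}$.
\end{definition}

They obey the Courant--Fischer formula for the quotient $p^\tp Xp/p^\tp Yp$. In
particular, $\lambda_1(X,Y)\le\lambda$ if and only if $X\preceq\lambda Y$.

\begin{definition}[Relative entropies]
For $a,b>0$ and $Y,Y'\succ0$, let
\begin{gather*}
\kl(a,b)=a\log(a/b)-a+b,\qquad h(Y)=\tr(Y\log Y-Y),\\
H(Y',Y)=\tr(Y'\log Y'-Y'\log Y-Y'+Y).
\end{gather*}
\end{definition}

The function $H$ is the Bregman divergence of the convex function $h$. We use
\begin{equation}\label{ent}
\kl(a,b)\ge\frac{(a-b)^2}{2(a+b)},\qquad
H(Y',Y)\ge\|Y'^{1/2}-Y^{1/2}\|_F^2 .
\end{equation}
Indeed, $\log t\ge1-1/t$ with $t=\sqrt{a/b}$ gives
$\kl(a,b)\ge(\sqrt a-\sqrt b)^2$, which implies the first inequality. If
$(a_i,p_i)$ and $(b_j,q_j)$ are orthonormal eigenpairs of $Y'$ and $Y$, the two
sides of the second inequality are $\sum_{i,j}(p_i^\tp q_j)^2\kl(a_i,b_j)$ and
$\sum_{i,j}(p_i^\tp q_j)^2(\sqrt{a_i}-\sqrt{b_j})^2$.

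\subsection{Problem setting}

Our hypothesis is Assumption 1 of \cite{NTTK}.

\begin{assumption}\label{asm}
The set $S\subset\R^m_{>0}$ is nonempty, compact and convex. The maps $A$ and $B$
are affine, with coefficients $A_e,B_e\in\Sy^n$ $(e=0,\dots,m)$, and $B(x)\succ0$
on $S$.
\end{assumption}

Fix an optimal solution $x^*$, a starting point $x^0\in S$, and a number
$\kappa\ge1$ such that
\begin{equation}\label{kappa}
x\le\kappa y\quad\text{and}\quad B(x)\preceq\kappa B(y)\qquad(x,y\in S).
\end{equation}
Such a number exists by compactness. If all $B_e\succeq0$, the first condition
implies the second. Fix also matrices $\bar A_e\succeq\pm A_e$ and
$\bar B_e\succeq\pm B_e$. The matrix absolute values of $A_e$ and $B_e$ are always
a possible choice. Define
\begin{equation}\label{omega}
\omega=\lambda_1\bigl((\bar A+A+|f^*|\bar B-f^*B)(x^*),\,B(x^*)\bigr)\ge0,\qquad
\beta=\lambda_1\bigl(\bar B(x^*),B(x^*)\bigr)\ge1 .
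\end{equation}
The method uses $\kappa$, $\bar A_e$ and $\bar B_e$. It does not use $f^*$,
$\omega$ or $\beta$.

We call the problem \emph{semidefinite} if all $B_e\succeq0$, and either all
$A_e\succeq0$ or all $A_e\preceq0$. In that case we take $\bar B=B$, and
$\bar A=A$ or $\bar A=-A$, respectively. Then \eqref{omega} gives
\begin{equation}\label{semi}
\omega=2|f^*|,\qquad\beta=1 .
\end{equation}

\subsection{Application: the fundamental eigenfrequency of a truss}

For a truss, $K(x)=\sum_{e\ge1}x_eK_e$ and $M(x)=\sum_{e\ge1}x_eM_e$, where
$K_e,M_e,M_0\succeq0$. With bar lengths $l_e>0$, the problem is
\begin{equation}\label{truss}
\underset{x\in S}{\mathrm{Maximize}}\ \ \lambda_n(K(x),M(x)+M_0),\qquad
S=\{x\mid l^\tp x\le V_{\max},\ x_e\ge x_{\min}\ (e\ge1)\}.
\end{equation}
After a change of sign, this is a semidefinite instance of \eqref{p}, and we may
take $\kappa=V_{\max}/(x_{\min}\min_el_e)$.

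\subsection{Basic properties and reduction to a matrix inequality}

For the stepsizes prescribed in the convergence theorem of \cite{NTTK}, the
polynomial dependence on $\kappa$ really occurs.

\begin{example}
Let $m=n=1$, $A(x)=1$, $B(x)=x$ and $S=[1/\kappa,1]$ with $\kappa\ge2$. Smoothing
leaves $f(x)=1/x$ unchanged, and the prescribed stepsizes are
$\kappa^{-2}(k+1)^{-1/2}$. From $x^0=1/2$ the iterates increase and satisfy
$x^k\le1/2+8\sqrt k/\kappa^2$. Hence $f(x^k)\ge\frac43f^*$ for all
$k\le\kappa^4/1024$.
\end{example}

The next lemma gives an initial interval for bisection. It also shows that $x^*$
satisfies the matrix inequality with a relative margin at levels slightly above
$f^*$.

\begin{lemma}\label{l_level}
Let $p$ be a generalized eigenvector for $\lambda_1(A(x^0),B(x^0))$, and set
$\lambda_U=f(x^0)$ and $\lambda_L=\min_{x\in S}p^\tp A(x)p/p^\tp B(x)p$.
\begin{itemize}
\item[(a)] We have $\lambda_L\le f^*\le\lambda_U$ and
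$\lambda_U-\lambda_L\le\kappa^3\omega$.
\item[(b)] If $0<\epsilon\le1/(2\beta)$ and $\lambda\ge f^*+2\epsilon\omega$, then
$(A-\lambda B)(x^*)\preceq-\epsilon(\bar A+|\lambda|\bar B)(x^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q_e^\pm=\frac12\bigl(\bar A_e+|f^*|\bar B_e\pm(A_e-f^*B_e)\bigr)\succeq0$.
Then $A-f^*B=Q^+-Q^-$ and $Q^+(x^*)\preceq\frac\omega2B(x^*)$.

(a) The first assertion is clear. Write $q^\pm(x)=p^\tp Q^\pm(x)p$ and
$b(x)=p^\tp B(x)p$. Since $q^+(x^0)-q^-(x^0)=(\lambda_U-f^*)b(x^0)\ge0$, condition
\eqref{kappa} gives
\[
q^-(x^0)\le q^+(x^0)\le\kappa q^+(x^*)\le\tfrac12\kappa^2\omega\,b(x)
\qquad(x\in S).
\]
Thus $\lambda_U-f^*\le\kappa^2\omega/2$. Also $q^-(x)\le\kappa q^-(x^0)$, so
$f^*-\lambda_L\le\max_{x\in S}q^-(x)/b(x)\le\kappa^3\omega/2$.

(b) Evaluate all matrices at $x^*$. As $A-f^*B\preceq0$,
\[
A-f^*B+\epsilon(\bar A+|f^*|\bar B)=(1-\epsilon)(A-f^*B)+2\epsilon Q^+
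\preceq\epsilon\omega B .
\]
Using $|\lambda|\le|f^*|+(\lambda-f^*)$ and $0\preceq\bar B\preceq\beta B$, we get
\[
A-\lambda B+\epsilon(\bar A+|\lambda|\bar B)
\preceq\bigl(\epsilon\omega-(1-\epsilon\beta)(\lambda-f^*)\bigr)B\preceq0 .
\qedhere
\]
\end{proof}

This leads to the following problem.

\begin{definition}[Level problem]
Given $\eta\in(0,1]$ and $C_e,D_e\in\Sy^n$ with $\pm C_e\preceq D_e$
$(e=0,\dots,m)$, find $x\in S$ with $C(x)\preceq\eta D(x)$. A method is required
to succeed only when
\begin{equation}\label{margin}
C(x^*)\preceq-\eta D(x^*).
\end{equation}
\end{definition}

Every $C_e$ vanishes on the common kernel of the $D_e$. If this kernel is $\R^n$,
every $x\in S$ is a solution. Otherwise we restrict all matrices to its orthogonal
complement, which does not increase $n$. We may therefore assume that
$D[u]\succ0$ for every positive vector $u$.

\section{Properties of a rescaled smooth approximation}

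Throughout this section we fix a level problem and the parameters
\begin{equation}\label{par}
\begin{gathered}
G=1+\log(4\kappa^2),\qquad T=\bigl\lceil8\sqrt{\nu G^3}\bigr\rceil,\qquad
r=n(T+1),\qquad\bar P=2r\nu G,\\
\mu=\frac{\eta}{2\log\bar P},\qquad\alpha=240G^2,\qquad
\theta=\frac\mu\alpha,\qquad\delta=\kappa^{-3}.
\end{gathered}
\end{equation}
Note that $G\ge2$, $r\ge16n$, $\mu\le\eta$, $\theta G\le\eta$ and $\theta\le1/4$.

\subsection{Trust regions}

We work in the closed convex cone $\cK=\{t\hat x\mid t\ge0,\ x\in S\}$. By
\eqref{kappa},
\begin{equation}\label{cone}
s\le\kappa s_0\hat y\qquad(s\in\cK,\ y\in S).
\end{equation}
The method starts at $u^0=\hat x^0$ and repeatedly adds elements of $\cK$. We call
$u$ \emph{admissible} if $u-u^0\in\cK$ and $u_0<1+\kappa$.

If $\nu=n$, let $R_e=D_e$. Otherwise, let $R_e$ be the diagonal matrix of order
$m+1$ whose only nonzero entry is a $1$ in position $e$. In both cases $R_e$ is
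positive semidefinite of order $\nu$. For a positive vector $u$, define the
weights
\[
\rho_e(u)=\tr(R[u]^{-1}R_e).
\]
They are nonincreasing in $u$ and homogeneous of degree $-1$. Moreover,
\begin{equation}\label{rho}
\ang{\rho(u),u}=\nu,\qquad R_e\preceq\rho_e(u)R[u],\qquad
D_e\preceq\rho_e(u)D[u].
\end{equation}
The second relation holds because the trace of a positive semidefinite matrix
bounds its norm. The third is the same as the second if $\nu=n$, and follows from
$\rho_e(u)=1/u_e$ otherwise.

For an admissible $u$, we write $\rho=\rho(u)$ and define the compact convex set
\[
U=\Bigl\{u+d\ \Big|\ d\in\cK,\ \ d_0\le\kappa+1,\ \
\sum_{e=0}^m\rho_e(d_e-u_e)_+\le1\Bigr\}.
\]
The last constraint lets every coordinate double, and provides a shared budget for
larger increases.

\begin{lemma}\label{l_tr}
Let $u$ be admissible and $v=u+d\in U$. Then
\begin{gather*}
u^0\le u\le v\le\mathrm e^{G-1}u^0,\qquad D[d]\preceq2D[u],\qquad
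\ang{\rho,d}\le2\nu,\\
\ang{\rho,d}\le2\bigl(\log\det R[v]-\log\det R[u]\bigr).
\end{gather*}
\end{lemma}

\begin{proof}
We have $v\in\cK$ and $v_0\le2\kappa+2\le4\kappa$, so \eqref{cone} gives
$v\le4\kappa^2u^0$. From $d_e\le u_e+(d_e-u_e)_+$ and \eqref{rho} we get
$D[d]\preceq2D[u]$ and $R[d]\preceq2R[u]$. The $\nu$ numbers
$\lambda_i(R[d],R[u])$ therefore lie in $[0,2]$, and their sum is $\ang{\rho,d}$.
It remains to use $t\le2\log(1+t)$ on $[0,2]$.
\end{proof}

\subsection{The smooth approximation and its convex model}

We measure the violation of the matrix inequality by the potential
\[
P(u)=\sum_{i=1}^n\exp\bigl(\lambda_i(C[u-u^0],D[u])/\mu\bigr).
\]
Thus $\mu\log P$ is the log-sum-exp approximation used in \cite{NTTK}, applied to
a different pencil. To obtain a convex model at an admissible $u$, we freeze the
second matrix and add a regularizer and a reward for growth. Let
$\tilde C_e=D[u]^{-1/2}C_eD[u]^{-1/2}$ and
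$\tilde D_e=D[u]^{-1/2}D_eD[u]^{-1/2}$, and put
\begin{gather*}
N(v)=\sum_{e=0}^m\kl(v_e,u_e)\tilde D_e,\qquad
Z(v)=\tilde C[v-u^0]+\theta N(v),\\
F(v)=\tr\exp(Z(v)/\mu)+\alpha^{-1}\tr N(v)-r\ang{\rho,v-u}.
\end{gather*}
Then $F(u)=P(u)$. We also have $\mu F(v)=\max_{Y\succ0}\cL(v,Y)$, where
\[
\cL(v,Y)=\ang{Y,Z(v)}+\theta\tr N(v)-\mu r\ang{\rho,v-u}-\mu h(Y),
\]
and the maximum is attained at $Y=\exp(Z(v)/\mu)$. Each $\cL(\cdot,Y)$ is convex,
and hence so is $F$.

Since the iterates only increase, updating the frozen matrix costs little.

\begin{lemma}\label{l_frame}
For $v\in U$, we have $P(v)\le F(v)+r\ang{\rho,v-u}+n$.
\end{lemma}

\begin{proof}
Let $X=C[v-u^0]$. As $D[v]\succeq D[u]$, the Courant--Fischer formula gives
$\lambda_i(X,D[v])\le\max\{\lambda_i(X,D[u]),0\}$. Hence
$P(v)\le\tr\exp(\tilde C[v-u^0]/\mu)+n$. The claim follows from $N(v)\succeq0$ and
the monotonicity of $\tr\exp$.
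\end{proof}

The next lemma is the source of the factor $\sqrt\nu$. When the model is
minimized, either its value drops substantially, or the coordinates that grow
carry a substantial share of the weight of $x^*$.

\begin{lemma}\label{l_prog}
Assume \eqref{margin}. Let $u$ and $v=u+d\in U$ both be admissible, and suppose
that $F(v)\le\min_UF+\delta$. Set
\[
\gamma=F(u)-F(v),\quad E=\{e\mid d_e>u_e/2\},\quad
\Lambda=\ang{\rho,\hat x^*},\quad
\pi=\frac1\Lambda\sum_{e\in E}\rho_e\hat x^*_e .
\]
Then $\gamma\pi\ge r/4$. In particular, $\gamma>0$.
\end{lemma}

\begin{proof}
Let $w\in U$ and $Y=\exp(Z(w)/\mu)$. Since $0\le\log(w_e/u_e)\le G$ and
$\tr\tilde D_e\le n\rho_e$,
\begin{equation}\label{dir}
\ang{\nabla F(w),\hat x^*}
\le\frac1\mu\ang{Y,\tilde C[\hat x^*]+\theta G\tilde D[\hat x^*]}
+\frac{Gn}{\alpha}\Lambda-r\Lambda\le-\frac r2\Lambda .
\end{equation}
The last step uses \eqref{margin} and $\theta G\le\eta$.

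By \eqref{cone}, $\hat x^*\le\kappa u$ and $u\le2\kappa^2\hat x^*$. With
$b=1/(2\kappa\nu)$, it follows that
\[
b\hat x^*\le u/2,\qquad 1/(4\kappa^3)\le b\Lambda\le1/2 .
\]
Let $a=b\Lambda\pi\in[0,1/2]$ and $d'=(1-a)d+b\hat x^*\in\cK$. We check that
$u+d'\in U$. Since $v$ is admissible, $d_0<\kappa$, and so $d'_0\le\kappa+1$. For
$e\notin E$ we have $d'_e\le u_e$. For $e\in E$ we have
$(d'_e-u_e)_+\le(1-a)(d_e-u_e)_++b\hat x^*_e$. Therefore
$\sum_e\rho_e(d'_e-u_e)_+\le1-a+b\Lambda\pi=1$, as required.

The segment from $u+(1-a)d$ to $u+d'$ lies in $U$. By \eqref{dir} and convexity,
\[
F(v)-\delta\le F(u+d')\le F(u+(1-a)d)-\tfrac r2b\Lambda
\le F(v)+a\gamma-\tfrac r2b\Lambda .
\]
Dividing by $b\Lambda$ gives $\gamma\pi\ge r/2-4\kappa^3\delta=r/2-4\ge r/4$.
\end{proof}

\subsection{Coupling inequalities}

For $z=(v,Y)$ and $z'=(v',Y')$ with $v,v'\in U$ and $Y,Y'\succ0$, define
\[
V_Y(v',v)=\sum_{e=0}^m\ang{Y+I,\tilde D_e}\kl(v'_e,v_e),\qquad
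\Omega(z',z)=V_Y(v',v)+\alpha H(Y',Y).
\]
The function $V_Y$ is the Bregman divergence of $\ang{Y+I,N(\cdot)}$. For
noncommuting matrices, a bounded change of $\log Y$ can change the weights in
$V_Y$ by a large factor, a difficulty noted in \cite{JT}. We control the change
additively, through $Y^{1/2}$.

\begin{lemma}\label{l_coup}
Let $z_i=(v^i,Y_i)$ with $v^i\in U$ and $Y_i\succ0$ $(i=0,1,2)$. Let $\Phi$ be one
of $N$, $Z$ and $Z-N$, and put $\Delta=\Phi(v^1)-\Phi(v^0)$. Then
\begin{align}
|\ang{Y_1-Y_0,\Delta}|&\le\tfrac14\Omega(z_1,z_0),\label{c1}\\
|\ang{Y_2-Y_1,\Delta}|&\le\tfrac14\Omega(z_1,z_0)+\tfrac14\Omega(z_2,z_1),
\label{c2}\\
\|\Delta\|^2&\le12G^2\,\Omega(z_1,z_0).\label{c3}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{l_tr}, the derivative of $\kl(\cdot,u_e)$ lies in $[0,G-1]$ between
$v_e^0$ and $v_e^1$. Hence $\Delta=\sum_e\Delta^{(e)}$ with
$\pm\Delta^{(e)}\preceq G|v_e^1-v_e^0|\tilde D_e$. Equivalently,
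$\Delta^{(e)}=G|v_e^1-v_e^0|\tilde D_e^{1/2}\Gamma_e\tilde D_e^{1/2}$ for a
symmetric $\Gamma_e$ with $\|\Gamma_e\|\le1$. Define a seminorm on $\Sy^n$ by
\[
\|W\|_\bullet^2=\sum_e\frac{(v_e^1-v_e^0)^2}{v_e^1+v_e^0}\,
\|\tilde D_e^{1/2}W\|_F^2 .
\]
Lemma~\ref{l_tr} gives $\tilde D[v^0+v^1]\preceq6I$. Together with the
Cauchy--Schwarz inequality, this yields
\begin{equation}\label{cs}
|\tr(W'\Delta W)|\le\sqrt6\,G\|W'\|_F\|W\|_\bullet,\qquad
\|W\|_\bullet\le\sqrt6\,\|W\|_F\qquad(W,W'\in\Sy^n).
\end{equation}

Put $W_i=Y_i^{1/2}$, $b=\|W_0\|_\bullet$ and $a_i=\sqrt6\|W_i-W_{i-1}\|_F$. By
\eqref{ent},
\[
\tfrac18b^2\le\tfrac14V_{Y_0}(v^1,v^0),\qquad
10G^2a_i^2\le\tfrac\alpha4H(Y_i,Y_{i-1}).
\]
We have $\ang{Y_i-Y_{i-1},\Delta}=\tr\bigl((W_i-W_{i-1})\Delta(W_i+W_{i-1})\bigr)$.
So \eqref{cs} and the triangle inequality give
\begin{align*}
|\ang{Y_1-Y_0,\Delta}|&\le Ga_1(2b+a_1)\le\tfrac18b^2+9G^2a_1^2,\\
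|\ang{Y_2-Y_1,\Delta}|&\le Ga_2(2b+2a_1+a_2)\le\tfrac18b^2+Ga_1^2+10G^2a_2^2 .
\end{align*}
These imply \eqref{c1} and \eqref{c2}. Finally, \eqref{cs} with $W'=\Delta$ and
$W=I$ gives $\|\Delta\|_F^2\le6G^2\|I\|_\bullet^2\le12G^2V_{Y_0}(v^1,v^0)$.
\end{proof}

\section{Rescaled smoothing method}

We describe the method from the inside out: the iteration that minimizes one
model, the stages that solve one level problem, and the bisection.

\subsection{Minimization of the model}

Fix an admissible $u$. Let $q=(1+\theta/2)^{-1}$, $v^{-1}=v^0=u$ and
$Y_0=\exp(Z(u)/\mu)$. One \emph{iteration} is
\begin{equation}\label{it}
\begin{aligned}
\Delta_k&=(Z-N)(v^k)-(Z-N)(v^{k-1}),\\
Y_{k+1}&=\exp\left(\frac{\alpha\log Y_k+Z(v^k)+q\Delta_k}{\alpha+\mu}\right),\\
v^{k+1}&\in\operatorname*{arg\,min}_{v\in U}\
\bigl\{\cL(v,Y_{k+1})+\ang{Y_{k+1}-Y_k,N(v)}+V_{Y_k}(v,v^k)\bigr\}.
\end{aligned}
\end{equation}
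With $w_e^k=\ang{Y_k+I,\tilde D_e}$, the last objective equals, up to a constant,
\begin{equation}\label{sep}
\sum_{e=0}^m\Bigl((1+\theta)w_e^{k+1}\kl(v_e,u_e)
+\bigl(\ang{Y_{k+1},\tilde C_e}-\mu r\rho_e-w_e^k\log(v_e^k/u_e)\bigr)v_e\Bigr).
\end{equation}

\begin{remark}\label{r_cost}
An iteration needs one eigendecomposition of order $n$. It also needs a constant
number of matrix products, of linear combinations of the coefficient matrices, and
of inner products with each coefficient matrix. The factor $D[u]^{-1/2}$ can be
applied to the combinations and to $Y_k$, so sparse coefficients remain sparse.

The remaining step minimizes the separable function \eqref{sep} over $U$. Its cost
depends on how $S$ is described. For the truss set in \eqref{truss}, it reduces to
a search over three scalars: $d_0$ and the multipliers of the volume and budget
constraints. Once these are fixed, each coordinate has a closed form.
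\end{remark}

\begin{lemma}\label{l_in}
Let $u$ be admissible with $P(u)\le\bar P$, and let
$k_{\mathrm{in}}=\lceil9\theta^{-1}\log(\kappa^2\bar P/\theta)\rceil$. Then
$F(v^{k_{\mathrm{in}}})\le\min_UF+\delta$.
\end{lemma}

\begin{proof}
Let $v^\circ$ minimize $F$ over $U$, and put $Y^\circ=\exp(Z(v^\circ)/\mu)$. Since
$\nabla_v\cL(v^\circ,Y^\circ)=\mu\nabla F(v^\circ)$, the pair
$z^\circ=(v^\circ,Y^\circ)$ is a saddle point of $\cL$. Write $z_k=(v^k,Y_k)$,
$N_k=N(v^k)$ and $Z_k=Z(v^k)$, and similarly $N^\circ$ and $Z^\circ$. Set
$\sigma_0=0$ and
\begin{gather*}
\Omega_k=\Omega(z^\circ,z_k),\qquad\sigma_{k+1}=\Omega(z_{k+1},z_k),\qquad
g_k=\cL(v^k,Y^\circ)-\cL(v^\circ,Y_k)\ge0,\\
\chi_k=\ang{Y^\circ-Y_k,N^\circ-N_k},\qquad J_k=\ang{Y^\circ-Y_k,\Delta_k},\\
\cE_k=\Omega_k+\chi_k+q\bigl(\tfrac14\sigma_k-J_k\bigr).
\end{gather*}
By \eqref{c1}, \eqref{c2} and $\Delta_0=0$,
\begin{equation}\label{lyap}
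|\chi_k|\le\tfrac14\Omega_k,\qquad|J_k|\le\tfrac14\sigma_k+\tfrac14\Omega_k,
\qquad\text{and hence}\qquad\cE_k\ge\tfrac12\Omega_k .
\end{equation}

\emph{Step 1: contraction.} The function \eqref{sep} has Bregman divergence
$(1+\theta)V_{Y_{k+1}}$. The optimality of $v^{k+1}$ therefore gives
\begin{align*}
\cL(v^{k+1},Y_{k+1})-\cL(v^\circ,Y_{k+1})
&\le\ang{Y_{k+1}-Y_k,N^\circ-N_{k+1}}+V_{Y_k}(v^\circ,v^k)\\
&\quad-V_{Y_k}(v^{k+1},v^k)-(1+\theta)V_{Y_{k+1}}(v^\circ,v^{k+1}).
\end{align*}
The matrix $Y_{k+1}$ is the stationary point of
$\mu h(Y)+\alpha H(Y,Y_k)-\ang{Y,Z_k+q\Delta_k}$, whose Bregman divergence is
$(1+\theta)\alpha H$. Hence
\begin{align*}
\cL(v^{k+1},Y^\circ)-\cL(v^{k+1},Y_{k+1})
&=\ang{Y^\circ-Y_{k+1},Z_{k+1}-Z_k-q\Delta_k}+\alpha H(Y^\circ,Y_k)\\
&\quad-\alpha H(Y_{k+1},Y_k)-(1+\theta)\alpha H(Y^\circ,Y_{k+1}).
\end{align*}
Since $Z_{k+1}-Z_k=\Delta_{k+1}+N_{k+1}-N_k$, the two inner products on the
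right-hand sides add up to
\[
\chi_k-\chi_{k+1}+J_{k+1}-qJ_k
-\ang{Y_{k+1}-Y_k,N_{k+1}-N_k}+q\ang{Y_{k+1}-Y_k,\Delta_k}.
\]
By \eqref{c1} and \eqref{c2}, the last two terms together are at most
$\frac12\sigma_{k+1}+\frac q4\sigma_k$. Adding the two relations, we obtain
\[
g_{k+1}+(1+\theta)\Omega_{k+1}+\chi_{k+1}+\tfrac12\sigma_{k+1}-J_{k+1}\le\cE_k .
\]
By \eqref{lyap},
$(1+\theta)\Omega_{k+1}+\chi_{k+1}\ge q^{-1}(\Omega_{k+1}+\chi_{k+1})$. Thus
$g_{k+1}+q^{-1}\cE_{k+1}\le\cE_k$, and so
\begin{equation}\label{lin}
\max\{g_k,\Omega_k\}\le\xi_k:=2q^k\cE_0\qquad(k\ge1).
\end{equation}

\emph{Step 2: the initial value.} We have $\tr Y_0=P(u)\le\bar P$ and, by
Lemma~\ref{l_tr},
\[
\tr Y^\circ\le F(v^\circ)+r\ang{\rho,v^\circ-u}\le F(u)+2r\nu\le2\bar P .
\]
The same lemma gives $N^\circ\preceq2GI$ and $Z^\circ-Z_0\preceq2GI$. Consequently
\begin{gather*}
V_{Y_0}(v^\circ,u)=\ang{Y_0+I,N^\circ}\le4G\bar P,\\
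H(Y^\circ,Y_0)\le\ang{Y^\circ,Z^\circ-Z_0}/\mu+\tr Y_0\le5G\bar P/\mu .
\end{gather*}
So $\Omega_0\le6G\bar P/\theta$ and $\cE_0\le\frac54\Omega_0\le8G\bar P/\theta$.

\emph{Step 3: the objective value.} Let $k=k_{\mathrm{in}}$. As
$q\le\mathrm e^{-\theta/3}$, we have $q^k\le\delta^2\theta^3/\bar P^3$. Using
$\theta=\mu/(240G^2)$, we get
\[
\sqrt{\xi_k}\le\frac{4\sqrt G\,\delta\theta}{\bar P}
\le\frac{\delta\mu}{60G\bar P}\le1 .
\]
By \eqref{c3} and \eqref{lin}, the number $\tau=\|Z_k-Z^\circ\|/\mu$ satisfies
$\tau\le4G\sqrt{\xi_k}/\mu\le\delta/(15\bar P)\le1$. Moreover,
$\cL(v^k,Y^\circ)-\cL(v^\circ,Y^\circ)\le g_k$. Therefore
\begin{align*}
F(v^k)-F(v^\circ)
&=\frac{\cL(v^k,Y^\circ)-\cL(v^\circ,Y^\circ)}{\mu}
+\tr\exp(Z_k/\mu)-\tr Y^\circ-\frac{\ang{Y^\circ,Z_k-Z^\circ}}{\mu}\\
&\le\frac{\xi_k}\mu+(\mathrm e^\tau-1+\tau)\tr Y^\circ
\le\frac\delta{60}+6\bar P\tau\le\delta .\qedhere
\end{align*}
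\end{proof}

\subsection{Solution of the level problem}

The \emph{level method} starts from $u^0$ and performs stages $t=0,\dots,T-1$.
Stage $t$ forms $U$ and $F$ at $u=u^t$, runs $k_{\mathrm{in}}$ iterations of
\eqref{it}, and sets $u^{t+1}=v^{k_{\mathrm{in}}}$. If $u_0^{t+1}\ge1+\kappa$, the
method stops and returns the point $x\in S$ defined by
$u^{t+1}-u^0=(u_0^{t+1}-1)\hat x$. Otherwise $u^{t+1}$ is admissible, and the
method continues. If it has not stopped after $T$ stages, it reports failure.

By \eqref{par}, the number of iterations is always at most
\begin{equation}\label{count}
Tk_{\mathrm{in}}
=O\left(\sqrt\nu\,G^{3/2}\cdot\frac{G^2\log\bar P}{\eta}\,
\log\frac{\kappa^2\bar P}{\theta}\right)
=O\left(\frac{\sqrt\nu}{\eta}\log^{11/2}\frac{2n\kappa}{\eta}\right).
\end{equation}

\begin{lemma}\label{l_out}
If \eqref{margin} holds, the level method returns $x\in S$ with
$C(x)\preceq\eta D(x)$.
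\end{lemma}

\begin{proof}
Let $\gamma_j,E_j,\Lambda_j,\pi_j$ be defined as in Lemma~\ref{l_prog} for
$u=u^j$ and $v=u^{j+1}$. Lemmas~\ref{l_tr} and~\ref{l_frame} give
\[
P(u^{j+1})\le P(u^j)-\gamma_j+n
+2r\bigl(\log\det R[u^{j+1}]-\log\det R[u^j]\bigr).
\]
We sum these inequalities, using $P(u^0)=n$ and $u^t\le\mathrm e^{G-1}u^0$. For
every computed $u^t$,
\begin{equation}\label{budget}
P(u^t)+\sum_{j<t}\gamma_j\le n(T+1)+2r\nu(G-1)\le\bar P-1 .
\end{equation}

We show by induction that $P(u^t)\le\bar P$. If this holds for all earlier
indices, Lemma~\ref{l_in} applies to the stages $j<t$. Then $\gamma_j>0$ for
$j\le t-2$ by Lemma~\ref{l_prog}, and $\gamma_{t-1}\ge-\delta\ge-1$. Now
\eqref{budget} gives $P(u^t)\le\bar P$.

Suppose that the method fails. Then $u^0,\dots,u^T$ are all admissible, so
$\gamma_j\pi_j\ge r/4$ for every $j<T$. We bound $\sum_j\pi_j$. A coordinate in
$E_j$ grows by a factor of more than $3/2$ in stage $j$. Each coordinate therefore
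belongs to at most $G/\log(3/2)$ of the sets $E_j$. The vectors $\rho(u^j)$ are
nonincreasing in $j$, and $1\le\Lambda_0/\Lambda_j\le\mathrm e^{G-1}$. Divide the
stages into at most $G$ groups according to the value of
$\lfloor\log(\Lambda_0/\Lambda_j)\rfloor$. For a group $\mathcal I$ with first
element $i$,
\[
\sum_{j\in\mathcal I}\pi_j
\le\frac{\exp(1)}{\Lambda_i}\sum_{j\in\mathcal I}\sum_{e\in E_j}
\rho_e(u^i)\hat x_e^*
\le\frac{\exp(1)\,G}{\log(3/2)}\le7G .
\]
Hence $\sum_{j<T}\pi_j\le7G^2$. The Cauchy--Schwarz inequality and \eqref{budget}
yield
\[
\frac{rT^2}{4}\le\Bigl(\sum_{j<T}\sqrt{\gamma_j\pi_j}\Bigr)^2
\le7G^2\bar P=14r\nu G^3 .
\]
This contradicts $T^2\ge64\nu G^3$.

The method thus stops at some $u^t$, where $s=u^t-u^0=s_0\hat x$ with
$s_0\ge\kappa$. By \eqref{cone}, $u^0\le\kappa\hat x\le s$, and so $u^t\le2s$.
Since $\lambda_1(C[s],D[u^t])\le\mu\log P(u^t)\le\eta/2$, we conclude that
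$C[s]\preceq\frac\eta2D[u^t]\preceq\eta D[s]$.
\end{proof}

\subsection{Convergence rate}

Given $\epsilon\in(0,1/2]$, the \emph{rescaled smoothing method} stores $x^0$ and
computes the interval $[\lambda_L,\lambda_U]$ of Lemma~\ref{l_level}. This takes
one eigendecomposition and one minimization of a linear-fractional function over
$S$. It then repeats the following two steps
$\lceil\log_2(\kappa^3/\epsilon)\rceil$ times, and returns the last stored point.
\begin{enumerate}
\item Set $\lambda=(\lambda_L+\lambda_U)/2$ and run the level method with
\[
C_e=A_e-\lambda B_e+\tfrac\epsilon2(\bar A_e+|\lambda|\bar B_e),\qquad
D_e=2(\bar A_e+|\lambda|\bar B_e),\qquad\eta=\epsilon/4 .
\]
\item If it returns a point $x$ with $f(x)\le\lambda$, store $x$ and set
$\lambda_U=\lambda$. Otherwise, set $\lambda_L=\lambda$.
\end{enumerate}
To avoid fixing the accuracy in advance, run the method for
$\epsilon=2^{-1},2^{-2},\dots$ in turn. Let $x^k$ be the best of $x^0$ and the
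points returned within the first $k$ iterations of \eqref{it}, counted over all
runs.

\begin{theorem}\label{t_rate}
Let Assumption~\ref{asm} hold, let $\kappa$, $\omega$ and $\beta$ be as in
\eqref{kappa} and \eqref{omega}, and let $\nu=\min\{n,m+1\}$. For
$0<\epsilon\le1/(2\beta)$, the rescaled smoothing method returns $x\in S$ with
$f(x)-f^*\le3\omega\epsilon$ after
\begin{equation}\label{total}
O\left(\frac{\sqrt\nu}{\epsilon}\log^{13/2}\frac{n\kappa}{\epsilon}\right)
\end{equation}
iterations. Moreover, there is an absolute constant $c$ such that
\[
f(x^k)-f^*\le3\omega\epsilon_k,\qquad
\epsilon_k:=\frac{c\sqrt\nu\,\log^{13/2}(3n\kappa k)}{k},
\]
for every $k\ge1$ with $\epsilon_k\le1/(2\beta)$.
\end{theorem}

\begin{proof}
The matrices in Step 1 satisfy $\pm C_e\preceq D_e$. Multiplying \eqref{count} by
the number of bisection steps gives \eqref{total}, for every $\epsilon\le1/2$.

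Suppose that $\lambda\ge f^*+2\epsilon\omega$. Then Lemma~\ref{l_level}(b) is
exactly \eqref{margin}, and Lemma~\ref{l_out} provides $x\in S$ with
$C(x)\preceq\eta D(x)$. This inequality reads $A(x)-\lambda B(x)\preceq0$, so
$f(x)\le\lambda$ and $\lambda_L$ is not changed. Hence
$\lambda_L\le f^*+2\epsilon\omega$ throughout. The stored point always satisfies
$f(x)\le\lambda_U$. By Lemma~\ref{l_level}(a), the final interval has length at
most $\epsilon\omega$. This proves $f(x)-f^*\le3\omega\epsilon$.

By \eqref{total}, the runs with $\epsilon=2^{-1},\dots,2^{-j}$ together take at
most $c_1\sqrt\nu\,2^j\log^{13/2}(n\kappa2^j)$ iterations, where $c_1\ge1$ is
absolute. Let $c=2c_1$, and choose $j\ge1$ with
$\epsilon_k/2<2^{-j}\le\epsilon_k$. Then $2^j<2/\epsilon_k\le k$, and these runs
finish within $k$ iterations. The first assertion, applied to the last of them,
gives the second.
\end{proof}

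For semidefinite problems, \eqref{semi} turns this into a bound on the relative
error. Applying the theorem with $\epsilon/6$ gives the following.

\begin{corollary}\label{c_rel}
Let Assumption~\ref{asm} hold, let the problem be semidefinite, and let
$\kappa=\max\{x_e/y_e\mid x,y\in S,\ 1\le e\le m\}$. For every
$\epsilon\in(0,1/2]$, a point $x\in S$ with $f(x)-f^*\le\epsilon|f^*|$ is found
within the number of iterations \eqref{total}. In particular, a feasible design
for the truss problem \eqref{truss} whose value is at least $1-\epsilon$ times the
optimum is found in
\[
O\left(\frac{\sqrt{\min\{m,n\}}}{\epsilon}\,
\log^{13/2}\frac{nV_{\max}}{\epsilon\,x_{\min}\min_el_e}\right)
\]
iterations, independently of the matrices $K_e$, $M_e$ and $M_0$.
\end{corollary}

\begin{remark}
Under an additional condition, the corollary also covers the singular problem with
$x_{\min}=0$. Let $\zeta_0$ be the supremum of the numbers $\zeta\ge0$ such that
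$K(x)\succeq\zeta(M(x)+M_0)$ for some $x\ge0$ with $l^\tp x\le V_{\max}$. Let $y$
be the uniform design, $y_e=V_{\max}/\sum_il_i$. Suppose that $M(y)+M_0\succ0$,
$\zeta_0<\infty$ and $K(y)\succeq\zeta_0M(y)$. The last condition says that the
uniform truss, without the nonstructural mass, has no eigenvalue below $\zeta_0$.

Take $x_{\min}=\epsilon V_{\max}/\sum_il_i$. For every pair $(x,\zeta)$ as above,
$x'=(1-\epsilon)x+\epsilon y$ lies in $S$ and satisfies
$K(x')\succeq(1-\epsilon)\zeta(M(x')+M_0)$. Corollary~\ref{c_rel} therefore gives
a design of value at least $(1-\epsilon)^2\zeta_0$, with
$\kappa\le\sum_il_i/(\epsilon\min_el_e)$.
\end{remark}

\section{Conclusion}

Under the assumption of \cite{NTTK}, the maximum generalized eigenvalue can be
minimized at the rate $\tilde O(\omega\sqrt{\min\{m,n\}}/k)$, where the condition
number $\kappa$ appears only inside logarithms. For trusses, this bounds the
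relative error uniformly over the stiffness and mass data.

We have not shown that the factor $\sqrt{\min\{m,n\}}$ is necessary. The constants
and the power of the logarithm were chosen to keep the proofs short, and the
method has not been tested numerically. A practical version would need adaptive
parameters and an analysis of inexact projections and partial
eigendecompositions.

\end{document}
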